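# Computing the $k$-Transform of Gaussian-Smoothed Losses at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust kernel smoothing (ARKS) certifies a model through the $k$-transform of its loss. This is a global maximum, known to be tractable when the bandwidth is small enough to make the problem concave. We remove that restriction for the Gaussian smoothing of an arbitrary black-box loss with values in $[0,1]$. Fix any ratio $\kappa$ of bandwidth to smoothing variance. If the Gaussian $k$-transform is bounded below by a constant, we compute it to accuracy $\eta$ in any dimension $d$, using $\tilde O(\eta^{-2})$ loss evaluations and $\tilde O(d\eta^{-2})$ real arithmetic operations. Without the lower bound, the time is $d\,\eta^{-O(\kappa(1+\kappa)\ln\ln(1/\eta))}$. Under the randomized exponential time hypothesis, this exponent is optimal up to an absolute constant. For the kernels $e^{-\|u-x\|^\nu/\sigma}$, transforms bounded below by a constant are computable in polynomial time when the kernel is positive definite, and are NP-hard to approximate otherwise.

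## 1 Introduction

A model is rarely deployed on the distribution that it was trained on. Distributionally robust optimization (DRO) accounts for this by charging the model its risk under the worst nearby distribution. When nearness is measured by optimal transport, that risk reduces to one maximization problem per data point. In the ARKS method of Zhu et al. (2022), the problem is the *$k$-transform*

$$
l^k(x)=\sup_u\, l(u)\,k(u,x),\qquad k(u,x)=e^{-\|u-x\|^2/2\sigma}. \tag{1}
$$

Larger bandwidths $\sigma$ give more robustness. The resulting certificate needs the *global* supremum in (1), since a local maximum underestimates the risk. Zhu et al. show that the problem is concave in log scale if $\ln l$ is $L$-smooth and $\sigma<1/L$. For a deep network, $L$ is typically unknown or infinite. Certification is thus limited to smooth models and small amounts of robustness.

The $k$-transform was derived as the supremal counterpart of a kernel integral operator. We show that composing the two operators overcomes this limit. The inner problem for a Gaussian-smoothed loss need not be concave, but it can be solved globally at every bandwidth.

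**Contribution.** Let the loss be any measurable function into $[0,1]$, smoothed by a Gaussian of variance $s^2$, and fix $\kappa=\sigma/s^2$.

1. We give a global algorithm for the $k$-transform of the smoothed loss (Theorem 4.1). When the transform is at least a fixed $\beta>0$, it uses $\tilde O(\eta^{-2})$ evaluations in any dimension. Up to logarithms, this is the cost of estimating the smoothed loss at a single point.
2. With no lower bound on the transform, the running time is $d\,\eta^{-\Theta(\kappa(1+\kappa)\ln\ln(1/\eta))}$ as $\eta\to0$. The lower half of this statement assumes the randomized exponential time hypothesis (Theorem 5.3).
3. The algorithm also samples a noisy copy of a nearly worst-case input. For losses bounded away from zero, we obtain computable certificates. If the loss is also convex and Lipschitz in the parameters, we obtain globally convergent training (Section 5.1).
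4. We classify the kernels $e^{-\|u-x\|^\nu/\sigma}$ by the complexity of their transforms (Theorem 5.5). The threshold is $\nu=2$, which is also the threshold for positive definiteness.

**Notation.** The letters $Z,Z_1,Z_2,\dots$ denote independent standard Gaussian vectors. Norms are Euclidean, Hermitian or operator norms. For complex vectors, $u\cdot v=\sum_i u_iv_i$. Labels are not perturbed and are suppressed. The symbol $\tilde O$ hides a constant and a power of $\ln(1/\eta)$, both depending on $\kappa$ and $\beta$ but not on $d$.

Time counts real arithmetic operations, random draws and loss evaluations. Square roots, exponentials, logarithms and eigendecompositions are treated as exact, and we do not analyze bit complexity. ETH is the hypothesis that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$ (Impagliazzo and Paturi, 2001). Our reductions apply to this model and to Turing machines, given ETH for the model in question.

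## 2 Kernel Smoothing and the $k$-Transform

The Gaussian integral operator is $\mathcal T_tf(y)=\mathbb E f(y+\sqrt t\,Z)$. Given a measurable loss $l:\mathbb R^d\to[0,1]$, put

$$
p=\mathcal T_{s^2}l,\qquad J(u)=p(u)\,k(u,x),\qquad V=p^k(x)=\sup_u J(u).
$$

Thus $p$ is the expected loss of the model when Gaussian noise is added to its input. We can evaluate $l$, but we have no direct access to $p$ or to input gradients. The 0-1 loss of an arbitrary classifier is allowed.

Let $\mathcal W$ be the optimal transport cost for $c(u,x)=\|u-x\|^2/2$, and let $P_0$ be the data distribution. Integrating $\ln p(u)\le\ln p^k(x)+c(u,x)/\sigma$ over couplings gives the certificate

$$
\mathbb E_P\ln p\ \le\ \mathbb E_{P_0}\ln p^k+\mathcal W(P,P_0)/\sigma\qquad\text{for every distribution }P. \tag{2}
$$

Zhu et al. (2022) assume that the logarithm of the transform is bounded. In our normalization, this is the condition $V\ge\beta$. We call $\beta$ a *floor*.

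## 3 Certifiable Robustness for Machine Learning

**The concave regime.** Sinha et al. (2018) make the inner problem of Wasserstein DRO concave by taking the penalty larger than the smoothness constant. Zhu et al. (2022) do so in log scale. Yang et al. (2020) apply Wasserstein DRO to Gaussian-smoothed bounded losses. They obtain concavity for penalties of order at least $1/s^2$, which corresponds to small $\kappa$. Beyond concavity, Liu et al. (2025) study stationary points through a log-mean-exp approximation. We know of no earlier polynomial-time global guarantee for general smoothed losses at an arbitrary fixed $\kappa$.

**Randomized smoothing.** Cohen et al. (2019) bound $p$ near $x$ from the value $p(x)$. Levine et al. (2020) and Mohapatra et al. (2020) also use $\|\nabla p(x)\|$, with estimators whose cost grows with $d$. These bounds are optimal for the information used, but they can be far from the true worst case of a given model. Salman et al. (2019) attack $p$ by gradient ascent, without a global guarantee.

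**Property testing.** The closest techniques are those of De, Mossel and Neeman (2019, 2021), following Matulef et al. (2010). They estimate inner products of smoothed gradients with dimension-free query complexity, and apply principal component analysis to those gradients. We use both ideas. Their estimator of the best correlation with a low-dimensional function has query complexity exponential in a power of the inverse accuracy. Our additions are a way to move to an unknown point (Lemma 4.2), a way to reach the global maximizer (Lemma 4.4), and a reduction to a few analytic coordinates.

## 4 A Global Algorithm for the Inner Problem

All proofs are in the appendix.

**Theorem 4.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $l:\mathbb R^d\to[0,1]$ be measurable, $\kappa=\sigma/s^2>0$ and $\beta,\eta,\delta\in(0,1)$. Put*

$$
D=\kappa(1+\kappa)\ln\frac e\beta,\qquad \Lambda=\kappa+\frac1\kappa+\ln\frac1{\beta\eta\delta},\qquad K=\frac{\Lambda^{1+D}}{\beta}.
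$$

*The algorithm uses at most $K^C\eta^{-2}$ evaluations of $l$ and time $dK^C\eta^{-2}$. It implicitly determines a point $\hat u$, and it outputs $\hat V,\hat k\in[0,1]$ and $X\in\mathbb R^d$.*

*(a) With probability at least $1-\delta$, we have $|\hat V-J(\hat u)|\le\eta$, $|\hat k-k(\hat u,x)|\le\eta$ and, if $V\ge\beta$, also $J(\hat u)\ge V-\eta$.*

*(b) Given $\hat u,\hat V,\hat k$, the law of $X$ is within $\eta$ of $\mathcal N(\hat u,s^2I)$ in total variation.*

For fixed $\kappa,\beta,\delta$, the number of evaluations is $\tilde O(\eta^{-2})$. If no floor is known, take $\beta=\eta$. The bound $J(\hat u)\ge V-\eta$ is trivial when $V<\eta$, so (a) gives $|\hat V-V|\le2\eta$ for every loss. For fixed $\kappa,\delta$ and small $\eta$, the time is then

$$
d\,\eta^{-O(\kappa(1+\kappa)\ln\ln(1/\eta))}, \tag{3}
$$

with an absolute implied constant.

In the rest of this section and in the proofs, we translate and rescale so that $x=0$ and $s=1$.

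### 4.1 Computing with unknown vectors

The algorithm cannot afford to learn the coordinates of a gradient, so it represents vectors indirectly.

**Definition 1 (Probe).** A *probe* for $h\in\mathbb R^d$ is a bounded measurable function $W$ with $\mathbb E[W(Z)Z]=h$. It has *size* at most $B\ge1$ if $|W|\le B$ and one evaluation of $W$ uses at most $B$ evaluations of $l$.

Such a vector satisfies $\|h\|\le B$. The function $z\mapsto l(y+\sqrt t z)/\sqrt t$ is a probe for $\nabla\mathcal T_tl(y)$. All our probes are linear combinations of these.

The natural estimate of $h$ from $n$ samples can have error of order $\sqrt{d/n}$. The next lemma shows that this error can stand in for part of the smoothing noise. A related variance correction is used in stochastic-gradient Langevin methods (Ahn et al., 2012).

**Lemma 4.2 (Translation).** *Let $W$ be a probe for $h$ of size at most $B$. Let $n\ge4B^2$ and $t\ge1/2$, and put*

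$$
y=\frac1n\sum_{j=1}^nW(Z_j)Z_j,\qquad \tau=\frac1{n^2}\sum_{j=1}^nW(Z_j)^2 .
$$

*For every measurable $f:\mathbb R^d\to\mathbb R^{d'}$ with $\|f\|\le1$, the error $\mathcal E=\mathcal T_{t-\tau}f(y)-\mathcal T_tf(h)$ satisfies*

$$
\|\mathbb E\,\mathcal E\|=O(B^2/n),\qquad \mathbb E\|\mathcal E\|^2=O(B^2/n),
$$

*with absolute constants.*

**Lemma 4.3 (Operations on probes).** *Given probes of size at most $B$ for $u$ and $u'$, and $\zeta\in(0,1/2)$, each operation below takes $\zeta^{-2}(B\ln(e/\zeta))^{O(1)}$ evaluations, with time $O(d)$ per evaluation.*

- *(O1) Estimate $u\cdot u'$ with root-mean-square error $\zeta$.*
- *(O2) Estimate $p(u)$, and produce a probe of size at most $2$ for an estimate of $\nabla p(u)$, both with root-mean-square error $\zeta$.*
- *(O3) For $t\in\{1/2,1\}$, sample from a law within $\zeta$ of $\mathcal N(u,tI)$ in total variation.*

### 4.2 Localization in log scale

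Split the smoothing into two halves, and define

$$
q=\mathcal T_{1/2}l,\qquad g=\nabla\ln q,\qquad \pi_u(dy)=\frac{q(y)}{p(u)}\,\mathcal N(u,I/2)(dy).
$$

Then $\nabla\ln p(u)=\mathbb E_{\pi_u}g$. Put $a=1+1/(2\kappa)$ and $b=\ln(e/\beta)$, so that $a\kappa^2b\le D$.

**Lemma 4.4.** *Suppose $V\ge\beta$. Let $u^*$ be a global maximizer of $J$, and write $\mathbb E^*$ for expectation under $\pi_{u^*}$. For every $u\in\mathbb R^d$,*

$$
\mathrm{KL}(\pi_{u^*}\|\pi_u)=a\|u-u^*\|^2-\ln\frac V{J(u)}\ \le\ a\|u-u^*\|^2. \tag{4}
$$

*Moreover, $\mathbb E^*g=u^*/\kappa$, $\ \mathbb E^*(1/q)\le1/\beta$ and $\ \mathbb E^*\|g\|^4\le16b^2$.*

If we could sample from $\pi_{u^*}$, the average of $t$ values of $\kappa g$ would locate $u^*$ with squared error $O(\kappa^2b/t)$. The algorithm samples from $\pi_u$ at its current average instead, as in online EM (Cappé and Moulines, 2009). By (4), the relative entropy between the two experiments over $T$ steps is only $O(D\ln T)$. This kind of count is familiar from universal prediction (Clarke and Barron, 1990). The recursion therefore approaches the global maximizer with probability at least of order $T^{-O(D)}$, however many local maxima there are.

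> **Algorithm 1: Global maximization for ARKS**
>
> 1. Set $u_0=0$. For $t=1,\dots,T$, draw $Y_t$ approximately from $\pi_{u_{t-1}}$, form an unbiased estimate $\hat g_t$ of $g(Y_t)$, and set $u_t=\frac\kappa t\sum_{i\le t}\hat g_i$.
> 2. Extract $m=O(1+D)$ principal directions of the $\hat g_t$, as the columns of a matrix $U$.
> 3. For $\alpha$ in a small cube around $U^\top u_T$, let $u(\alpha)$ solve $u=U\alpha+\kappa(I-UU^\top)\nabla\ln p(u)$. Evaluate $J(u(\alpha))$ at Chebyshev nodes by fixed-point iteration.
> 4. Maximize the interpolating polynomial to obtain a candidate.
> 5. Repeat Steps 1–4 and return the best candidate.
>
> The vectors $\hat g_t$, $u_t$, the fixed-point iterates and the columns of $U$ are stored as probes.

## 5 Certifying Distributional Robustness

### 5.1 Certificates and training

**Proposition 5.1.** *Fix $\kappa$ and $\beta$, and suppose $p^k\ge\beta$ almost surely under $P_0$. The term $\mathbb E_{P_0}\ln p^k$ in (2) can be estimated within $\eta$, with probability $1-\delta$, from a total of $\tilde O(\eta^{-2})\ln(e/\delta)$ independent data points and loss evaluations.*

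Sampling $X$ is enough for training, even though the coordinates of $\hat u$ stay unknown.

**Proposition 5.2.** *Let $\Theta$ be compact and convex with diameter $\Delta$. Let $l(\theta,z)\in[\beta,1]$ be measurable, and convex and differentiable in $\theta$ with $\|\nabla_\theta l\|\le G$. Define the ARKS risk*

$$
\mathcal R(\theta)=\mathbb E_{\xi\sim P_0}\big(\mathcal T_{s^2}l(\theta,\cdot)\big)^k(\xi).
$$

*For fixed $\kappa,\beta$ and $G\Delta$, projected stochastic gradient descent with directions $\hat k\,\nabla_\theta l(\theta,X)$ returns $\bar\theta$ with $\mathbb E\mathcal R(\bar\theta)\le\min_\Theta\mathcal R+\eta$. It uses $O(\eta^{-2})$ steps and $\tilde O(\eta^{-4})$ loss evaluations.*

No regularity in $z$ is needed, so the model may be a linear layer on arbitrary bounded features.

### 5.2 Optimality

The doubly logarithmic exponent in (3), and its dependence on the bandwidth, are both necessary.

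**Theorem 5.3.** *Assume ETH. There is a constant $c>0$, depending only on $c_0$, such that for every fixed rational $\kappa>0$, no algorithm estimates $V$ within $\eta$ with probability $2/3$, for all losses into $[0,1]$, in time*

$$
\mathrm{poly}(d)\,\eta^{-c\,\kappa(1+\kappa)\ln\ln(1/\eta)}.
$$

Three other features of Theorem 4.1 are forced by standard oracle arguments (cf. Nemirovski and Yudin, 1983).

**Proposition 5.4.** *Consider algorithms that succeed with probability $2/3$.*

*(a) For fixed $\kappa$, estimating $V$ within $\eta$ needs $\Omega(\eta^{-2})$ evaluations, even if $l\ge1/2$.*

*(b) For fixed $\kappa$ and some $\eta_0>0$, writing down a point $u$ with $J(u)\ge V-\eta_0$ needs $\Omega(d)$ evaluations, even if $l\ge1/2$.*

*(c) Smoothness cannot replace smoothing. If $\sigma L>1$, then for some $\eta_0>0$, estimating $l^k(x)$ within $\eta_0$ needs $e^{\Omega(d)}$ evaluations, even if $e^{-L}\le l\le1$ and $\ln l$ is $L$-smooth.*

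### 5.3 Choosing the kernel

Zhu et al. (2022) allow any kernel of the form $e^{-c/\sigma}$ and propose kernel design as a direction for future work. The kernel $e^{-\|u-x\|^\nu/\sigma}$ is positive definite exactly when $\nu\le2$ (Schoenberg, 1938). The same threshold governs computation.

**Theorem 5.5.** *Fix rational $s,\sigma,\nu>0$, and define $V$ with $k(u,x)=e^{-\|u-x\|^\nu/\sigma}$. Consider estimating $V$ within $\eta$ with probability $2/3$.*

*(a) If $\nu\le2$ and $V\ge\beta$ for a fixed $\beta>0$, time $d\,\eta^{-O(1)}$ suffices.*

*(b) If $\nu>2$, the problem is NP-hard with $\eta=d^{-O(1)}$, even when $V\ge1/3$. Under ETH, time $\mathrm{poly}(d)\exp(\eta^{-c})$ does not suffice, for some $c>0$.*

*(c) If $\nu<2$ and there is no floor, $\exp(\Omega(\ln^{2/\nu}(1/\eta)))$ evaluations are needed, already in dimension polylogarithmic in $1/\eta$.*

*The constants depend on the fixed parameters.*

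The bounds in (b) and (c) both outgrow (3). Without a floor, and under ETH, the Gaussian is therefore the unique kernel in this family with the smallest asymptotic running time.

## 6 Discussion

For Gaussian-smoothed losses, ARKS does not need concavity. Its cost is governed by $D=\kappa(1+\kappa)\ln(e/\beta)$, which plays the role of a dimension. Since $l$ is arbitrary, it may include a change of variables or a generative model. The results thus cover Mahalanobis kernels and latent interventions, provided the smoothing acts in the same coordinates.

The guarantees concern the smoothed model, and Proposition 5.4(c) rules out an analogue for general smooth losses. They are also asymptotic in $\eta$. The factor $K^C$ is far too large for practical use, and we report no experiments. We do not know whether the exponent $4$ in Proposition 5.2 can be lowered.

# Appendix

**Notation and background.** We use the following standard facts.

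- *Mehler's formula.* If $f=\sum_if_i$ is the decomposition of a function in Gaussian $L^2$ by Hermite degree, then $\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)=\sum_i\rho^if_i(z)$ for almost every $z$.
- *Interpolation.* Degree-$n$ interpolation at Chebyshev nodes has norm at most $n+1$ for the supremum norm.
- *Renegar (1992).* Feasibility of $j$ polynomial inequalities of degree at most $n$ in $m$ real variables, with $j,n\ge2$, can be decided in $(jn)^{O(m)}$ arithmetic operations.
- *Spherical caps (Ball, 1997).* If $v$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(v\cdot z>\epsilon\|z\|)\le e^{-d\epsilon^2/2}$ for every $z$ and $\epsilon\in(0,1)$.

## A Proofs of the Algorithmic Guarantees

### A.1 Proof of Lemma 4.2

Put $c_j=W(Z_j)/n$ and

$$
y_j=\sum_{i\le j}c_iZ_i+(1-j/n)h,\qquad t_j=t-\sum_{i\le j}c_i^2\ \ge\ 1/4 .
$$

Then $\mathcal E=\sum_j\mathcal E_j$, where $\mathcal E_j=\mathcal T_{t_j}f(y_j)-\mathcal T_{t_{j-1}}f(y_{j-1})$.

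Condition on $Z_1,\dots,Z_{j-1}$, and set $y'=y_{j-1}-h/n$ and $t'=t_{j-1}$. Decompose $f(y'+\sqrt{t'}z)=\sum_if_i(z)$ by Hermite degree. The function $R(z)=(\sum_i\|f_i(z)\|^2)^{1/2}$ has $\mathbb ER^2\le1$. Also $f_1(z)=\sqrt{t'}Lz$, where $L$ is the Jacobian of $\mathcal T_{t'}f$ at $y'$. Mehler's formula reads

$$
\mathcal T_{t'(1-\rho^2)}f(y'+\rho\sqrt{t'}z)=\sum_i\rho^if_i(z).
$$

When $R(z)<\infty$, both sides are continuous in $\rho\in[-1/2,1/2]$. Hence, for almost every $z$, the identity holds for all such $\rho$ at once. We may therefore take $z=Z_j$ and $\rho=c_j/\sqrt{t'}$, although this $\rho$ depends on $Z_j$. Since $|\rho|\le2B/n\le1/2$, Cauchy–Schwarz gives

$$
\|\mathcal T_{t_j}f(y_j)-f_0-c_jLZ_j\|\le2\rho^2R(Z_j)\le 8B^2R(Z_j)/n^2 .
$$

The term $c_jLZ_j=\rho f_1(Z_j)$ has conditional mean $Lh/n$ and conditional $L^2$ norm at most $2B/n$.

Second derivatives of $\mathcal T_{t'}f$ along unit vectors have norm at most $1/t'\le4$. Taylor's theorem therefore gives

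$$
\|\mathcal T_{t'}f(y_{j-1})-f_0-Lh/n\|\le2B^2/n^2 .
$$

So the conditional mean and the conditional second moment of $\mathcal E_j$ are both $O(B^2/n^2)$. The conditional means sum to $O(B^2/n)$. The centered increments are orthogonal, so their sum has second moment $O(B^2/n)$. As $B^2/n\le1/4$, both claims follow. ∎

### A.2 Proof of Lemma 4.3

**(O1).** Let $W,W'$ be the probes. For standard Gaussians $Z,Z'$ with correlation $\rho$, Mehler's formula gives

$$
\mathbb E\,W(Z)W'(Z')=\sum_i\gamma_i\rho^i,\qquad \gamma_1=u\cdot u',\qquad\sum_i|\gamma_i|\le B^2 .
$$

Let $\rho_0,\dots,\rho_n$ be the Chebyshev nodes of $[-1/2,1/2]$. Choose weights $w_j$ with $\sum_jw_jP(\rho_j)=P'(0)$ for all polynomials $P$ of degree at most $n$. Apply Bernstein's inequality $|P'(0)|\le2n\sup_{[-1/2,1/2]}|P|$ to the interpolant of the signs of the $w_j$. This shows $\sum_j|w_j|\le2n(n+1)$.

Draw one pair with correlation $\rho_j$ for each $j$, and form the weighted sum of the products. It is bounded by $2n(n+1)B^2$, and its bias for $\gamma_1$ is at most $2n(n+1)B^22^{-n}$. Take $n=O(\ln(B/\zeta))$ and average $O(n^4B^4\zeta^{-2})$ copies.

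**(O2).** Both $q$ and $\nabla q$ have norm at most $1$. Lemma 4.2 with $t=1/2$ and $n=O(B^2\zeta^{-2})$ shows that $\mathcal T_{1-\tau}l(y)$ and $\nabla\mathcal T_{1-\tau}l(y)$ approximate $p(u)$ and $\nabla p(u)$. Estimate the first by Monte Carlo. The second has the probe $z\mapsto l(y+\sqrt{1-\tau}z)/\sqrt{1-\tau}$.

**(O3).** Output $y+\sqrt{t-\tau}Z$, and apply the first bound of Lemma 4.2 to indicator functions. ∎

### A.3 Proof of Lemma 4.4

Since $V>0$, the functions $p$ and $q$ are positive. A maximizer exists because $J$ is continuous and vanishes at infinity. Let $Y\sim\pi_{u^*}$, and put

$$
\tilde Y=2(Y-u^*)-u^*/\kappa,\qquad\phi(h)=\mathbb E^*e^{h\cdot\tilde Y}.
$$

The density of $\mathcal N(u^*+h,I/2)$ relative to $\mathcal N(u^*,I/2)$ is $e^{2h\cdot(y-u^*)-h\cdot h}$. Hence $d\pi_{u^*+h}/d\pi_{u^*}=e^{h\cdot\tilde Y}/\phi(h)$, and

$$
J(u^*+h)=V\phi(h)e^{-a\,h\cdot h},\qquad \frac{\nabla p}{p}(u^*+h)=\frac{\mathbb E^*[g(Y)e^{h\cdot\tilde Y}]}{\phi(h)}. \tag{5}
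$$

Stationarity of $J$ at $u^*$ gives $\mathbb E^*\tilde Y=0$ and $\mathbb E^*g=u^*/\kappa$. Thus $\mathrm{KL}(\pi_{u^*}\|\pi_{u^*+h})=\ln\phi(h)$, which proves (4). Also $\mathbb E^*(1/q)=1/p(u^*)\le1/\beta$.

For the last bound, fix $y$. The probability measure with density $l(y+z/\sqrt2)/q(y)\le1/q(y)$ relative to $\mathcal N(0,I)$ has mean $\bar z=g(y)/\sqrt2$. Jensen's inequality for $e^{\bar z\cdot z}$ gives $e^{\|\bar z\|^2}\le e^{\|\bar z\|^2/2}/q(y)$. Hence $\|g\|^2\le4\ln(1/q)$. The function $\ln^2(et)$ is concave and increasing for $t\ge1$, so $\mathbb E^*\|g\|^4\le16\,\mathbb E^*\ln^2(e/q)\le16b^2$. ∎

### A.4 Proof of Theorem 4.1

Call a quantity *moderate* if it is at most $K^{O(1)}$, with an absolute exponent. Since $\Lambda\ge2$, each of $a,b,\kappa,1/\kappa,D$ is at most $\Lambda^{O(1)}$. Set

$$
r=\frac1{16\sqrt a},\qquad\lambda=\Big(\frac r{72\kappa}\Big)^2,\qquad m=\Big\lceil\frac{160b}\lambda\Big\rceil,\qquad w=\frac r{8\sqrt m},\qquad T=\lceil\Lambda^{C_0}\rceil,
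$$

where $C_0$ is a large absolute constant. Then $m=O(1+a\kappa^2b)=O(1+D)$.

We first assume $V\ge\beta$ and describe one trial. A trial is abandoned if a step is undefined, or if it exceeds the bounds on probe size and cost established below for successful trials. These bounds therefore hold for every loss.

**Step 1: localization.** Consider an ideal process that starts at $u_0=0$. At time $t$ it draws $Y_t\sim\pi_{u_{t-1}}$. It then counts the number $N_t$ of flips up to the first success of a coin with bias $q(Y_t)$. Each flip needs one evaluation of $l$. Finally, it sets

$$
\hat g_t=N_t\nabla q(Y_t),\qquad u_t=\frac\kappa t\sum_{i\le t}\hat g_i .
$$

These vectors have exact probes. Let $\mathbb P$ be the law of $(Y_t,N_t)_{t\le T}$. Let $\mathbb P^*$ be its law when the $Y_t$ are instead drawn independently from $\pi_{u^*}$.

A geometric variable with parameter $q$ has mean $1/q$, second moment at most $2/q^2$ and fourth moment at most $24/q^4$. By Lemma 4.4, the $\hat g_t$ are therefore independent and identically distributed under $\mathbb P^*$, with

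$$
\mathbb E^*\hat g_t=u^*/\kappa,\qquad\mathbb E^*\|\hat g_t\|^2\le8b,\qquad\mathbb E^*\|\hat g_t\|^4\le384b^2,\qquad\mathbb E^*N_t\le1/\beta .
$$

Hence $\mathbb E^*\|u_t-u^*\|^2\le8\kappa^2b/t$ for $t\ge1$. Also $\|u^*\|^2\le\kappa^2\mathbb E^*\|g\|^2\le4\kappa^2b$. The chain rule and (4) give

$$
\mathrm{KL}(\mathbb P^*\|\mathbb P)\le a\sum_{t=0}^{T-1}\mathbb E^*\|u_t-u^*\|^2\le S:=12D(1+\ln T).
$$

Note that $e^S$ is moderate. Put $A=T^{-1/2}[\hat g_1,\dots,\hat g_T]$ and $H=\mathbb E^*\hat g_1\hat g_1^\top$. Let $\mathcal G$ be the event that

$$
a\sum_{t<T}\|u_t-u^*\|^2\le20S,\qquad\sum_tN_t\le20T/\beta,\qquad\operatorname{tr}A^\top A\le160b,
$$

$$
\|u_T-u^*\|\le w/2,\qquad\|AA^\top-H\|\le\lambda .
$$

Under $\mathbb P^*$, each of the first three conditions fails with probability at most $1/20$, by Markov's inequality. The last two fail with probabilities at most $32\kappa^2b/(Tw^2)$ and $384b^2/(T\lambda^2)$, by Chebyshev's inequality in the Euclidean and Frobenius norms. Both are at most $1/20$ for large $C_0$. Thus $\mathbb P^*(\mathcal G)\ge3/4$. The data-processing bound $\mathbb P^*(\mathcal G)\ln(1/\mathbb P(\mathcal G))\le S+\ln2$ now yields

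$$
\mathbb P(\mathcal G)\ge e^{-2S-1}.
$$

The actual algorithm samples from $\pi_u$ by rejection. It proposes $Y$ from $\mathcal N(u,I/2)$ using (O3), and accepts with a coin of bias $q(Y)$. By (4),

$$
p(u)\ge J(u)\ge\beta e^{-a\|u-u^*\|^2}. \tag{6}
$$

Along any trajectory in $\mathcal G$, the acceptance probabilities are therefore at least $\beta e^{-20S}$, and the probes have moderate size. So, at moderate cost, each step along such a trajectory can be made within $e^{-2S-1}/(2T)$ of the ideal step in total variation. Coupling step by step, the actual process satisfies $\mathcal G$ with probability at least $e^{-2S-1}/2$.

From now on, assume $\mathcal G$. The rest of the trial calls (O1) and (O2) a moderate number of times. By Chebyshev's inequality, a moderate increase in cost makes all these calls meet their target accuracies with probability at least $1/2$. Assume that they do.

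**Step 2: principal directions.** Let $\Gamma=A^\top A$. Using (O1), compute a symmetric matrix within $\lambda$ of $\Gamma$ and add $2\lambda I$. The result $M$ satisfies

$$
\Gamma+\lambda I\preceq M\preceq\Gamma+3\lambda I .
$$

At most $\operatorname{tr}\Gamma/\lambda\le m$ eigenvalues of $M$ exceed $4\lambda$. Let the columns of $O$ be corresponding orthonormal eigenvectors, padded with zeros to $m$ columns. Put

$$
U=AM^{-1/2}O,\qquad\Pi=I-UU^\top .
$$

Since $\|AM^{-1/2}\|\le1$, we have $\|U\|\le1$ and $\|\Pi\|\le1$. The columns of $U$ have probes of moderate size. Moreover,

$$
\Pi A=AM^{-1/2}\big[(I-OO^\top)M^{1/2}+OO^\top M^{-1/2}(M-\Gamma)\big],
$$

so $\|\Pi A\|\le2\sqrt\lambda+\frac32\sqrt\lambda$. Conditional Jensen gives $\mathbb E^*gg^\top\preceq H$, and hence

$$
\|\Pi\,\mathbb E^*[gg^\top]\,\Pi\|\le\|\Pi A\|^2+\lambda\le16\lambda . \tag{7}
$$

Let $\alpha_0$ estimate $U^\top u_T$ within $w/2$. Then $\alpha^*=U^\top u^*$ is within $w$ of $\alpha_0$. In particular, it lies in the cube $\mathcal C=\alpha_0+[-w,w]^m$.

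**Step 3: an analytic reduced objective.** The functions $p$ and $\phi$ extend to entire functions on $\mathbb C^d$, and (5) persists wherever $\phi\ne0$. Optimality of $u^*$ gives $\phi(h)\le e^{a\|h\|^2}$ for real $h$. For complex $h$, it follows that

$$
|\phi(h)|\le e^{a\|h\|^2},\qquad\mathbb E^*|e^{h\cdot\tilde Y}|^2\le e^{4a\|h\|^2}.
$$

Apply the Schwarz lemma on complex lines through $0$, with radius $a^{-1/2}$. It gives $|\phi(h)-1|\le(e+1)\sqrt a\|h\|\le1/2$ for $\|h\|\le2r$.

Define $\chi(u)=\kappa\Pi\nabla p(u)/p(u)$. By (5), (7) and Cauchy–Schwarz, on the complex ball $\|u-u^*\|\le2r$,

$$
\|\chi(u)\|\le\kappa\cdot4\sqrt\lambda\cdot2e^{1/32}\le9\kappa\sqrt\lambda=r/8 .
$$

By Cauchy's estimate, $\chi$ is $1/8$-Lipschitz on $\mathcal B=\{u\in\mathbb C^d:\|u-u^*\|\le r\}$. Stationarity gives $u^*=U\alpha^*+\chi(u^*)$.

Let $\mathcal D$ be the closed polydisc of radius $2w$ around $\alpha_0$. For $\alpha\in\mathcal D$ we have $\|\alpha-\alpha^*\|\le3r/8$, so $\|U\alpha-u^*\|\le r/2$. Thus

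$$
\Psi_\alpha(u)=U\alpha+\chi(u)
$$

is a contraction that maps $\mathcal B$ into the ball of radius $5r/8$ around $u^*$. Its fixed point $u(\alpha)$ is a uniform limit of holomorphic iterates, and so is holomorphic in the interior of $\mathcal D$. It is $8/7$-Lipschitz in $\alpha$, real for real $\alpha$, and satisfies $u(\alpha^*)=u^*$.

Put $F(\alpha)=J(u(\alpha))$. By (5), $|F|\le2$ on $\mathcal D$. Since $F\le V$ at real points,

$$
\max_{\mathcal C}F=F(\alpha^*)=V .
$$

**Step 4: evaluating $F$.** Fix $\alpha\in\mathcal C$ and start from $v_0=U\alpha$. Given a probe for a real $v_j\in\mathcal B$, use (O2) and (O1) to obtain, each within $\zeta$,

$$
\hat p\approx p(v_j),\qquad h\approx\nabla p(v_j),\qquad\gamma\approx U^\top h .
$$

By (6), $p(v_j)\ge\beta/2$, so we may take $\hat p\ge\beta/2$. Set

$$
v_{j+1}=U\alpha+\kappa(h-U\gamma)/\hat p .
$$

This is a combination of $h$ and the columns of $U$ with known moderate coefficients. Its probe therefore has moderate size, *uniformly in $j$*.

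We have $\|v_{j+1}-\Psi_\alpha(v_j)\|=O(\kappa\zeta/\beta^2)$. If this error is below $3r/8$, the iterates stay in $\mathcal B$ and

$$
\|v_j-u(\alpha)\|\le8^{-j}+O(\kappa\zeta/\beta^2).
$$

The function $J$ is $(1+\kappa^{-1/2})$-Lipschitz on $\mathbb R^d$, and (O1) and (O2) estimate both factors of $J(v_j)$. Hence, for $\epsilon=\eta/K^{O(1)}$, we obtain $F(\alpha)$ within $\epsilon$ from $K^{O(1)}\eta^{-2}$ evaluations. We also obtain a probe for a point $v$ with $|J(v)-F(\alpha)|\le\epsilon$.

**Step 5: maximizing $F$.** In the variables $(\alpha-\alpha_0)/w$, Cauchy's estimate bounds the Taylor coefficient of $F$ with multi-index $\mu$ by $2\cdot2^{-|\mu|}$. Truncation at degree $n$ in each variable therefore has error at most $m2^{m-n}$ on $\mathcal C$. The tensor Chebyshev interpolant $\hat F$ of values known within $\epsilon$ thus satisfies

$$
\sup_{\mathcal C}|\hat F-F|\le(n+1)^m\big(\epsilon+2m2^{m-n}\big).
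$$

Take $n=\lceil\Lambda^{C_1}\rceil$ for a large absolute $C_1$, and $\epsilon=\eta/(n+1)^m$. The right side is then at most $2\eta$. The number of nodes, $(n+1)^m=\Lambda^{O(1+D)}$, is moderate.

Renegar's algorithm decides at moderate cost whether $\hat F$ reaches a given level on a given box. Bisect on the level, and then on the box. Since $F$ has Lipschitz constant $\Lambda^{O(1)}$ on $\mathcal C$, a total of $\Lambda^{O(1)}$ calls yields $\hat\alpha$ with $F(\hat\alpha)\ge V-O(\eta)$. Step 4 at $\hat\alpha$ gives a candidate $v$ with $J(v)\ge V-O(\eta)$.

**Step 6: repetition.** If $V\ge\beta$, a trial succeeds with probability at least $e^{-2S-1}/4$. A moderate number of trials thus includes a success with probability at least $1-\delta/2$.

Whether or not $V\ge\beta$, every candidate has a probe of moderate size. Add $0$ as a default candidate. Estimate $p$ and $k$ at every candidate, using medians so that all estimates are within $\eta$ with probability at least $1-\delta/2$. Clip them to $[0,1]$. Let $\hat u$ be the candidate with the largest estimated product, and let $\hat V$ and $\hat k$ be its estimates. Generate $X$ by (O3) with fresh randomness. Replacing $\eta$ by a small constant multiple completes the proof. ∎

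### A.5 Proof of Proposition 5.1

We use multilevel Monte Carlo (Giles, 2008). At a data point $\xi$, run Theorem 4.1 with accuracy $2^{-j}$ and failure probability $4^{-j}$. Put $L_j=\ln\max\{\hat V,\beta\}$ and $L_0=0$. Then $\mathbb E(L_j-\ln p^k(\xi))^2=O(4^{-j})$, and $L_j$ costs $O(4^jj^{O(1)})$ evaluations.

Let $j_*=\log_2(1/\eta)+O(1)$. For each $1\le j\le j_*$, average $\Theta(j_*4^{-j}\eta^{-2})$ independent copies of $L_j-L_{j-1}$, where the two terms of each copy share a data point. With suitable constants, the sum of these averages has bias and standard deviation at most $\eta/4$. Its cost is $\tilde O(\eta^{-2})$. Take the median of $O(\ln(e/\delta))$ repetitions. ∎

### A.6 Proof of Proposition 5.2

At the iterate $\theta_t$, draw $\xi$ and run Theorem 4.1 with $\delta=\eta$. Write $J_\theta$ and $V_\theta$ for the inner objective and its value at $\xi$. Fix $\theta\in\Theta$. By convexity,

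$$
\hat k\,\nabla_\theta l(\theta_t,X)\cdot(\theta_t-\theta)\ \ge\ \hat k\,[\,l(\theta_t,X)-l(\theta,X)\,].
$$

On the event in Theorem 4.1(a), the expectation of the right side over $X$ is at least

$$
J_{\theta_t}(\hat u)-J_\theta(\hat u)-3\eta\ \ge\ V_{\theta_t}-V_\theta-4\eta .
$$

Otherwise it is at least $-1$. Given $\theta_t$, the left side therefore has expectation at least $\mathcal R(\theta_t)-\mathcal R(\theta)-6\eta$.

With step size $\Delta/(G\sqrt n)$, the usual regret bound for projected gradient descent bounds the sum of the left sides over $n$ steps by $G\Delta\sqrt n$. Since $\mathcal R$ is convex, the average iterate has expected excess risk at most $G\Delta/\sqrt n+6\eta$. Take $n=O(\eta^{-2})$ and rescale $\eta$. ∎

## B Lower Bounds and Other Kernels

Auxiliary notation is local to each proof.

### B.1 Proof of Theorem 5.3

We build a loss whose smoothing cancels the kernel on a large ball, and encode a formula in a small oscillation around it. Grouping variables is a standard device for superexponential lower bounds (Lokshtanov et al., 2018).

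**Encoding the formula.** Take a 3-CNF formula with $n$ variables and at most $8n^3$ clauses. Let $A$ be the power of two in $(n^{1/5}/2,n^{1/5}]$. Group the variables into $d=\lceil n/\log_2A\rceil$ blocks, each taking $A$ values. Then $A^4=o(d)$. For $0\le j<A$, define

$$
\psi_j(t)=\frac1{A^2}\Big|\sum_{r=0}^{A-1}e^{ir(t-2\pi j/A)}\Big|^2 .
$$

These functions are nonnegative and sum to $1$, and $\psi_j(2\pi j/A)=1$. The absolute values of the Fourier coefficients of each sum to $1$.

Let $F(u)$ be the expected fraction of satisfied clauses when block $i$ independently takes value $j$ with probability $\psi_j(Au_i)$. The maximum of $F$ is the largest satisfiable fraction. It is attained in $[0,2\pi/A]^d$, where $\|u\|^2=o(d)$. Since a clause meets at most three blocks,

$$
F(u)=\sum_\omega f_\omega e^{i\omega\cdot u},\qquad\|\omega\|^2\le3A^4,\qquad\sum_\omega|f_\omega|\le A^3,
$$

with polynomially many terms.

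**The loss.** Put $\theta=1/(1+\kappa)$, $v=1+1/\kappa$, $\rho=v(1+\theta)$ and $\tau=A^{-3}e^{-3A^4/2}=e^{-o(d)}$. The real function

$$
G(z)=1+\tau\sum_\omega f_\omega\,e^{\|\omega\|^2/2v}\,e^{i\omega\cdot z/v}
$$

takes values in $[0,2]$. For $X_u\sim\mathcal N(vu,vI)$, it satisfies $\mathbb EG(X_u)=1+\tau F(u)$. Define

$$
l(z)=\tfrac12e^{\theta(\|z\|^2-\rho d)/2}\,G(z)\,\mathbf 1\{\|z\|^2\le\rho d\}\in[0,1].
$$

Since $v=1/(1-\theta)$ and $\theta v=1/\kappa$, completing the square gives

$$
J(u)=w\,\mathbb E\big[G(X_u)\mathbf 1\{\|X_u\|^2\le\rho d\}\big],\qquad w=\tfrac12v^{d/2}e^{-\theta\rho d/2}.
$$

From $\ln v\ge\theta$, we get $\theta\rho-\ln v\le2/(\kappa(1+\kappa))$. Hence $w\ge\frac12e^{-d/(\kappa(1+\kappa))}$.

**The gap.** If the formula is unsatisfiable, then

$$
V\le w\big(1+\tau-\tau/(8n^3)\big).
$$

If it is satisfiable, take a maximizer $u$ of $F$ with $\|u\|^2=o(d)$. Since $\rho>v$, Gaussian concentration gives $\mathbb P(\|X_u\|^2>\rho d)=e^{-\Omega(d)}$. Therefore

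$$
V\ge w\big(1+\tau-e^{-\Omega(d)}\big).
$$

For large $n$, the two cases differ by more than $4\eta$, where $\eta=e^{-2d/(\kappa(1+\kappa))}$. The loss can be approximated uniformly within $\eta$ in time $\mathrm{poly}(n)$ per evaluation, and this changes $V$ by at most $\eta$. An algorithm with the stated running time would thus decide the formula in time

$$
\mathrm{poly}(n)\,e^{2cd(\ln d+O(1))}=2^{(10c+o(1))n}.
$$

This contradicts ETH if $10c<c_0$. ∎

### B.2 Proof of Proposition 5.4

**(a)** Partition $\mathbb R$ into intervals of length $h$. Independently on each interval, let $l=1$ with probability $\theta$ and $l=1/2$ otherwise. Then $p(u)$ has mean $(1+\theta)/2$ and variance at most $h$. As $p$ is $1$-Lipschitz and $k$ vanishes at infinity, $V\to(1+\theta)/2$ in probability as $h\to0$. An estimate within $\eta$ therefore distinguishes $\theta=1/2$ from $\theta=1/2+8\eta$. Each evaluation reveals at most one coin, so $\Omega(\eta^{-2})$ evaluations are needed.

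**(b)** Let $l(z)=\frac12+\frac12\mathbf 1\{v\cdot z>0\}$, with $v$ uniform on the unit sphere. Since $\nabla J(0)\ne0$, we have $V=J(0)+2\eta_0$ for some $\eta_0>0$ depending only on $\kappa$. If $v\cdot u\le\epsilon\|u\|$, then $J(u)\le J(0)+\epsilon\sqrt\kappa$. Success thus requires $v\cdot u>\epsilon\|u\|$ for a fixed small $\epsilon>0$. Given its internal randomness, an algorithm making $Q$ evaluations has at most $2^Q$ possible outputs. It succeeds with probability at most $2^Qe^{-d\epsilon^2/2}$.

**(c)** Choose $\epsilon\in(0,1/3]$ with $(1+2\epsilon)^2(1+4\epsilon)<\sigma L$. Let $\psi(t)=\int_{-\infty}^t(1-|y-1|)_+\,dy$. Then $0\le\psi\le1$ and $\psi(1)=1/2$, and $\psi'$ is bounded by $1$ and $1$-Lipschitz. For a unit vector $v$, set

$$
\ln l_v(u)=-L+\frac L{1+4\epsilon}\,\psi\Big(v\cdot u-\epsilon\sqrt{1+\|u\|^2}\Big).
$$

This function is $L$-smooth, because $(1+\epsilon)^2+\epsilon\le1+4\epsilon$. At $u=(1+2\epsilon)v$, the argument of $\psi$ is at least $1$. Hence

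$$
\ln l_v^k(0)\ge-L+\frac L{2(1+4\epsilon)}-\frac{(1+2\epsilon)^2}{2\sigma}>-L .
$$

The algorithm must therefore distinguish $l_v$ from the constant loss $e^{-L}$. The two agree unless $v\cdot u>\epsilon\|u\|$. For uniform $v$, a run of $Q$ evaluations on the constant loss meets such a point with probability at most $Qe^{-d\epsilon^2/2}$. This probability must be at least $1/3$. ∎

### B.3 Proof of Theorem 5.5

By rescaling, assume $s=1$ and $x=0$.

**(a)** Assume $\eta\le\beta/2$, and let $\varphi(t)=\exp(-t^{\nu/2}/\sigma)$. For each $j\ge1$ with $1-j\eta\ge\beta/2$, define $t_j$ by $\varphi(t_j)=1-j\eta$. Since $\nu\le2$, the function $\ln\varphi$ is convex. Its tangent at $t_j$ gives

$$
c_je^{-t/2\kappa_j}\le\varphi(t),\qquad\kappa_j=\sigma t_j^{1-\nu/2}/\nu,
$$

with equality at $t_j$ and $c_j\le1$. Here $\kappa_j=O(1)$ and $1/\kappa_j\le\eta^{-O(1)}$.

Let $V_j$ be the Gaussian transform with bandwidth $\kappa_j$. Then $c_jV_j\le V$ for all $j$. Let $u^*$ attain $V$, so that $\varphi(\|u^*\|^2)\ge\beta$. For the first $j$ with $t_j\ge\|u^*\|^2$,

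$$
c_jV_j\ge p(u^*)\varphi(t_j)\ge V-\eta\ge\beta/2 .
$$

Run Theorem 4.1 for each $j$ with floor $\beta/2$ and $\delta=\eta/3$. With probability at least $2/3$, no estimate exceeds its $V_j$ by more than $\eta$, and $\max_jc_j\hat V_j$ is within $3\eta$ of $V$. In every run, $D=O(1)$ and $\Lambda\le\eta^{-O(1)}$, so the time is $d\,\eta^{-O(1)}$.

**(b)** We use the cubic form of Nesterov (2003). For a graph with $n$ vertices, edge set $E$ and clique number $\omega$, let $d=n+|E|$ and

$$
Q(z)=\sum_{\{i,j\}\in E}z_{ij}z_iz_j .
$$

The Motzkin–Straus theorem (1965) says that $\sum_{\{i,j\}\in E}y_iy_j$ has maximum $\frac12(1-1/\omega)$ on the probability simplex. Cauchy–Schwarz in the edge variables then gives

$$
\max_{\|z\|=1}Q(z)=t_\omega:=\sqrt{\tfrac2{27}(1-1/\omega)} .
$$

Put $\epsilon=d^{-7}$ and $P(z)=\frac12\big(1+\epsilon(\|z\|^2-d)+\epsilon Q(z)\big)$. Let $l$ be $P$ clipped to $[0,1]$. Because $Q$ is multilinear,

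$$
\mathcal T_1P(u)=\tfrac12\big(1+\epsilon\|u\|^2+\epsilon Q(u)\big).
$$

For large $d$, clipping occurs only where $\|z\|>d^2$. Hence $|p(u)-\mathcal T_1P(u)|\,k(u,0)\le e^{-\Omega(d)}$ uniformly in $u$. This follows from Gaussian tails when $\|u\|\le d$, and from the decay of $k$ otherwise. So $V\ge1/3$ and $|V-\Phi(t_\omega)|\le e^{-\Omega(d)}$, where

$$
\Phi(t)=\max_{r\ge0}\tfrac12(1+\epsilon r^2+\epsilon tr^3)\,e^{-r^\nu/\sigma}.
$$

Since $\nu>2$, a maximizer $r_0$ for $t=0$ is positive. It solves $2\epsilon/(1+\epsilon r_0^2)=\nu r_0^{\nu-2}/\sigma$, so $r_0=\Theta(\epsilon^{1/(\nu-2)})$. The function $\Phi$ is convex, and so its slope on $t\ge0$ is at least $\frac12\epsilon r_0^3e^{-r_0^\nu/\sigma}=d^{-O(1)}$.

The possible values of $t_\omega$ are $\Omega(n^{-2})$ apart. The values $\Phi(t_\omega)$ are therefore $d^{-O(1)}$ apart, and a one-dimensional grid search computes them to that accuracy. Estimating $V$ within a suitable $\eta=d^{-O(1)}$ thus determines $\omega$, which is NP-hard. Composing with a polynomial reduction from 3-SAT gives the ETH statement.

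**(c)** Define $R$ by $e^{-R^\nu/\sigma}=6\eta$, and let $d=\lceil R^4\rceil$. For a unit vector $v$, put

$$
l_v(z)=\mathbf 1\big\{v\cdot z>R\|z\|/(2\sqrt d)\big\}.
$$

For large $R$, with probability at least $1/2$ we have both $\|Rv+Z\|\le\frac32\sqrt d$ and $R+v\cdot Z>\frac34R$. Hence $p(Rv)\ge1/2$ and $V\ge3\eta$. The zero loss has $V=0$, so the algorithm must distinguish it from $l_v$. For uniform $v$, any fixed $z$ has $l_v(z)\ne0$ with probability at most $e^{-R^2/8}$. As in Proposition 5.4(c), the number of evaluations is at least

$$
\tfrac13e^{R^2/8}=\exp\big(\Omega(\ln^{2/\nu}(1/\eta))\big). \qquad ∎
$$
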